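# Nuclear Discrepancy for Proper Learning of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper learner receives samples from a mixture of $k$ Gaussians and must return a mixture of $k$ Gaussians within total variation distance $\varepsilon$. We study this problem for identity covariances and arbitrary means and weights, where the known algorithms need time exponential in $k$. We show that a mixture with any number of components can be rounded efficiently to $k$ components, provided it is close to some $k$-component mixture. The rounding is controlled by the Nuclear Discrepancy, a divergence introduced for active learning. It gives proper learners that run in polynomial time in every fixed dimension $d$, and in time $\mathrm{poly}(d)(k/\varepsilon)^{O(\log^2k)}$ in general. We also show that polynomial time in general dimension is impossible unless NP = RP. Under the randomized Exponential Time Hypothesis, the exponent cannot be $o(\log k/\log\log k)$.

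## 1 Introduction

Gaussian mixtures are a standard model for data drawn from several subpopulations. A user who fits $k$ components usually wants $k$ components back, because each of them is to be interpreted. A density estimator with this property is called proper. The constraint makes the fitting problem nonconvex, and it is a long-standing question whether it can be met in time polynomial in $k$ [5, 14].

We consider mixtures with identity covariances in $\mathbb R^d$, without separation or boundedness assumptions. The proper learner of Suresh et al. [20] takes time $\mathrm{poly}(d)(k/\varepsilon)^{O(k^2)}$. On the line, Li and Schmidt [14] also allow unequal variances, at a cost of $(k\log(1/\varepsilon))^{O(k^4)}$. Moment methods are efficient on a fixed interval [23], and sharp rates are known for fixed $k$ [8, 11].

Faster algorithms give up properness. They use $\tilde O(k)$ components on the line [16], $O(k/\varepsilon^3)$ in fixed dimension [1], and many more than $k$ in the quasi-polynomial algorithm of Diakonikolas and Kane [6]. Removing the extra components is known as mixture reduction, and Ma, Wu and Yang [18] note that guarantees for it are missing. To our knowledge, no proper learner for unrestricted means was known to be subexponential in $k$, even for $d=1$.

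Our starting point is an observation of Viering, Krijthe and Loog [22]. They compare two samples through the difference of their kernel covariance operators. The Frobenius norm of this difference is the Maximum Mean Discrepancy (MMD) of the squared kernel, and its nuclear norm is their Nuclear Discrepancy. We apply this to mixing measures. A measure with $k$ atoms has an operator of rank $k$, so the constraint on the number of components becomes a condition on eigenvalues.

Section 2 fixes notation. In Section 3 we prove that every mixture close to a $k$-component mixture has an operator close to rank $k$, with a loss that is only polynomial in the dimension (contribution 1). Section 4 turns this into a rounding procedure (contribution 2) and derives the proper learners (contribution 3). Section 5 shows that quasi-polynomial time is necessary in high dimension (contribution 4). Sections 6 and 7 discuss and summarize the results. Proofs are collected in the supplement.

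## 2 Setting and Notation

All measures on means are finitely supported, and $\|\nu\|$ is the sum of the absolute weights of a signed measure $\nu$. Let $\gamma_v$ be the density of $N(0,vI)$. A probability measure $P$ on $\mathbb R^d$ defines the mixture $P*\gamma_1$, and we write
$$\mathrm{TV}(P,Q)=\tfrac12\|(P-Q)*\gamma_1\|_1 .$$

A learner receives $k\ge2$, $\varepsilon\in(0,1)$ and independent samples from $Q*\gamma_1$, where $Q$ is unknown and has at most $k$ atoms. It is **semi-proper** if, with probability at least $1/2$, it lists the atoms and weights of a probability measure $P$ with $\mathrm{TV}(P,Q)\le\varepsilon$. It is **proper** if $P$ also has at most $k$ atoms.

Upper bounds count arithmetic operations on reals, with elementary functions and symmetric eigendecompositions available at polynomial cost. Lower bounds concern randomized Turing machines that can read their samples to any finite precision.

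We use two Gaussian kernels,
$$K(x,y)=e^{-|x-y|^2/8},\qquad K'(x,y)=K(x,y)^2=e^{-|x-y|^2/4}.$$
The first has the feature map $\psi(x)=\sqrt{\gamma_1(\cdot-x)}\in L^2(\mathbb R^d)$. Let $\phi$ be a feature map of the second. Following [22], and omitting a constant factor, put
$$M_\nu=\int\psi\psi^T d\nu,\qquad \mathrm{disc}_N(\nu)=\|M_\nu\|_*,\qquad \mathrm{MMD}(\nu)=\Big\|\int\phi\,d\nu\Big\|=\|M_\nu\|_F .$$
Here $\|\cdot\|_*$ is the nuclear norm. The last equality holds because both squared norms equal $\iint K^2\,d\nu\,d\nu$.

Finally, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\int\phi\phi^TdP$. They sum to one. The nuclear distance from this operator to the operators of rank at most $k$ is
$$\tau_k(P)=\sum_{i>k}\lambda_i=\min_{\dim V\le k}\int \mathrm{dist}(\phi(x),V)^2\,dP(x).\tag{1}$$

## 3 Theoretical Analysis of the Divergences

**Nuclear Discrepancy Bound for Mixtures.** The density $\nu*\gamma_1$ is the diagonal of the integral kernel of $M_\nu$. This gives a bound that does not involve the dimension.

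**Theorem 1.** *Every signed measure satisfies $\|\nu*\gamma_1\|_1\le\mathrm{disc}_N(\nu)$. If $P,Q$ are probability measures and $Q$ has at most $k$ atoms, then*
$$\mathrm{TV}(P,Q)\le\tfrac12\,\mathrm{disc}_N(P-Q)\le\sqrt k\;\mathrm{MMD}(P-Q).$$

Both inequalities are familiar for quantum states; see [3] for the second. The work lies in the opposite direction.

**Reverse Bound for Sparse Measures.** For a measure with few atoms, the smoothed density controls the MMD, even after additional smoothing.

**Theorem 2.** *If $\nu$ has at most $k$ atoms and $\|\nu\|\le1$, then in every dimension*
$$\mathrm{MMD}(\nu)\le k\,\big(2k\,\|\nu*\gamma_3\|_1\big)^{1/80}.$$

**Corollary 1.** *Fix points $\mu_1,\dots,\mu_k$ and $\eta>0$, and let $B=2k(k/\eta)^{80}$. For every unit vector $e$ in the feature space of $K'$ there is a function $g$ with $|g|\le B$ and*
$$|(g*\gamma_3)(\mu_i)-\langle e,\phi(\mu_i)\rangle|\le\eta\qquad\text{for all }i.$$

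Theorem 2 is related to the reverse Bonami–Beckner inequalities for sparse functions on the Boolean cube [17, 4]. The idea of first localizing around an atom comes from that work.

**Eigenvalue Tail Bound.** A semi-proper learner may use more atoms as its accuracy increases, so Theorem 2 cannot be applied to its error. The next bound does not depend on the number of atoms of $P$.

**Theorem 3.** *If $P,Q$ are probability measures on $\mathbb R^d$ and $Q$ has at most $k$ atoms, then*
$$\tau_k(P)\le 44\,k^4d^2\;\mathrm{TV}(P,Q)^{1/324}.$$

The proof builds the feature vector one coordinate at a time, inside subspaces of dimension $k$. Similar successive projections are used for moment tensors in [15, 7]. Each squared residual is small on the atoms of $Q$, and its mean can be estimated from the mixture. It must therefore be small on average under $P$.

## 4 Spectral Rounding

Let $P=\sum_a w_a\delta_{y_a}$, and let $\Pi$ project onto the top $k$ eigenvectors of $\int\phi\phi^TdP$. Put
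$$z_a=\Pi\phi(y_a),\qquad \rho_a=\|(I-\Pi)\phi(y_a)\|.$$
The rounding repeats two steps while more than $k$ weights are positive.

1. Find $v\neq0$, supported on the positive weights, with $\sum_av_az_a=0$. Choose its sign so that $\sum_av_a\rho_a\le0$ and some $v_a$ is negative.
2. Replace $w$ by $w+\theta v$, where $\theta$ is as large as nonnegativity allows.

Normalizing the remaining weights gives a probability measure $\hat Q$. This is Carathéodory elimination, in essentially the form used for kernel quadrature by Hayakawa, Oberhauser and Lyons [10]. Their analysis controls the MMD. Because our kernel is a square, the Nuclear Discrepancy is controlled as well.

**Theorem 4 (Rounding).** *The measure $\hat Q$ has at most $k$ atoms and is computed in polynomial time. It satisfies*
$$\mathrm{TV}(P,\hat Q)\le\tfrac12\,\mathrm{disc}_N(P-\hat Q)\le6\sqrt{k\,\tau_k(P)}.$$

Substituting Theorem 3 gives a guarantee for mixture reduction.

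**Corollary 2.** *If $\mathrm{TV}(P,Q)\le\delta$ for some $Q$ with at most $k$ atoms, then*
$$\mathrm{TV}(P,\hat Q)\le40\,k^{5/2}d\,\delta^{1/648}.$$
*Hence any semi-proper learner becomes proper if it is run at accuracy $\delta=(\varepsilon/(41k^{5/2}d))^{648}$ and its output is rounded.*

It remains to supply semi-proper learners. In low dimension we minimize the MMD sequentially, and in high dimension we use [6].

**Theorem 5 (Proper learning).** *Let $L=2+\log(k/\varepsilon)$. There are proper learners whose time and sample size are at most*

*(a) $\mathrm{poly}(k/\varepsilon)\,(dL)^{O(d)}$,*

*(b) $\mathrm{poly}(d)\,(k/\varepsilon)^{O(\log^2k)}$.*

The bound in (a) is polynomial for every fixed $d$, and remains so for $d=O(L/\log L)$.

## 5 Hardness in High Dimension

The bound in (b) cannot be made polynomial. We write rETH for the hypothesis that 3-SAT on $n$ variables has no bounded-error randomized algorithm with running time $2^{o(n)}$.

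**Theorem 6 (Hardness).** *The following hold for semi-proper learners, and therefore for proper learners, even if all means lie in the unit ball.*

*(a) Unless NP = RP, no learner runs in time $\mathrm{poly}(kd/\varepsilon)$.*

*(b) Under rETH, no learner runs in time $(kd/\varepsilon)^{o(\log k/\log\log k)}$.*

*(c) Under rETH, for every $a\ge1$ there is $b>0$ such that no learner uses at most $(kd/\varepsilon)^a$ samples and time $\exp((kd/\varepsilon)^b)$.*

In the reduction, every mean encodes a 3-coloring of a graph. The means are so close together that the samples reveal only their low-order moments. These moments can be computed without knowing a coloring, so the samples can be simulated. Any mixture that matches them must nevertheless contain a mean that encodes a coloring.

Encodings of this kind originate in zero-knowledge proofs [9] and private circuits [13]. We give a self-contained version of the randomized tables used in [9].

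## 6 Discussion

Two quantitative gaps remain. The exponent in general dimension lies between $\log k/\log\log k$ and $\log^2k$. By Corollary 2, it is enough to close this gap for semi-proper learners. The exponent in Corollary 2 is also very small, and we have not tried to optimize it.

The hardness result depends on the form of the output. Diakonikolas and Kane [7] estimate the density in polynomial time when the means lie in a ball of radius $O(\sqrt{\log k})$, with a hypothesis that is not a Gaussian mixture. Our hard instances satisfy their condition. Theorem 6 therefore separates improper from semi-proper learning, while Corollary 2 shows that semi-proper and proper learning are polynomially equivalent.

We do not resolve the version with unequal variances, which remains open even on the line. A wide Gaussian is itself a mixture of narrow ones, so closeness of densities no longer forces a small eigenvalue tail.

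## 7 Conclusion

The Nuclear Discrepancy turns the number of components of a Gaussian location mixture into an approximate rank, and an approximate rank can be rounded efficiently. As a result, proper learning takes polynomial time in fixed dimension and quasi-polynomial time in general. Under rETH, quasi-polynomial time is also necessary.

## References

[1] A. Bhaskara, A. T. Suresh, M. Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. AISTATS, 2015.

[2] Y. Chen, M. Welling, A. Smola. Super-samples from kernel herding. UAI, 2010.

[3] P. J. Coles, M. Cerezo, L. Cincio. Strong bound between trace distance and Hilbert–Schmidt distance for low-rank states. *Phys. Rev. A* 100, 2019.

[4] A. De, M. Saks, S. Tang. Noisy population recovery in polynomial time. FOCS, 2016.

[5] I. Diakonikolas. Learning structured distributions. In *Handbook of Big Data*, 2016.

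[6] I. Diakonikolas, D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS, 2020.

[7] I. Diakonikolas, D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

[8] N. Doss, Y. Wu, P. Yang, H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51, 2023.

[9] C. Dwork, U. Feige, J. Kilian, M. Naor, S. Safra. Low communication 2-prover zero-knowledge proofs for NP. CRYPTO, 1992.

[10] S. Hayakawa, H. Oberhauser, T. Lyons. Positively weighted kernel quadrature via subsampling. NeurIPS, 2022.

[11] H. He, G. Cheng. Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701, 2026.

[12] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

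[13] Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. CRYPTO, 2003.

[14] J. Li, L. Schmidt. Robust and proper learning for mixtures of Gaussians via systems of polynomial inequalities. COLT, 2017.

[15] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.

[16] A. Liu, J. Li, A. Moitra. Robust model selection and nearly-proper learning for GMMs. NeurIPS, 2022.

[17] S. Lovett, J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. STOC, 2015.

[18] Y. Ma, Y. Wu, P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

[19] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13, 1992.

[20] A. T. Suresh, A. Orlitsky, J. Acharya, A. Jafarpour. Near-optimal-sample estimators for spherical Gaussian mixtures. NIPS, 2014.

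[21] S. Vempala, G. Wang. A spectral algorithm for learning mixture models. *J. Comput. Syst. Sci.* 68, 2004.

[22] T. J. Viering, J. H. Krijthe, M. Loog. Nuclear Discrepancy for active learning. arXiv:1706.02645, 2017.

[23] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

# Supplement

## A Background Theory

### A.1 Splitting a Gaussian Sample

For bounded measurable functions $g_1,\dots,g_q$, real or complex, and any signed measure $\nu$,
$$\Big|\int\prod_{s=1}^q(g_s*\gamma_{qv})\,d\nu\Big|\le\|\nu*\gamma_v\|_1\prod_{s=1}^q\|g_s\|_\infty.\tag{2}$$
To see this, let $Y\sim N(x,vI)$ and $W_1,\dots,W_q\sim N(0,qvI)$ be independent, and let $\bar W$ be the average of the $W_s$. Computing covariances shows that the vectors $Y+W_s-\bar W$ are independent with law $N(x,qvI)$. The product in (2) therefore equals $h*\gamma_v$, where $h(y)=\mathbb E\prod_sg_s(y+W_s-\bar W)$. Since $|h|\le\prod_s\|g_s\|_\infty$, the bound follows.

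### A.2 Computation of the Rounding

The operator $\int\phi\phi^TdP$ has the same nonzero eigenvalues as the matrix
$$G'=\big[\sqrt{w_aw_b}\,K'(y_a,y_b)\big]_{a,b}.$$
If $v_i$ are orthonormal eigenvectors of $G'$, the coordinates of $z_a$ are $\sqrt{\lambda_i/w_a}\,v_{i,a}$ for $i\le k$. Also $\rho_a^2=1-\|z_a\|^2$. Thus only kernel evaluations are needed.

### A.3 Results Used from the Literature

1. There is a semi-proper learner with success probability at least $2/3$ and running time $\mathrm{poly}(dk/\varepsilon)+(k/\varepsilon)^{O(\log^2k)}$. This is the density estimator of [6], whose hypothesis is a mixture of identity-covariance Gaussians. It is used only in Theorem 5(b).
2. Solvability of $s$ polynomial inequalities of degree at most $D\ge2$ in $d$ real variables can be decided with $(sD)^{O(d)}$ operations [19].
3. Under rETH, 3-colorability cannot be decided in randomized time $2^{o(N)}$, where $N$ counts vertices plus edges. This follows from the sparsification lemma [12].

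## B Proofs

### B.1 Proof of Theorem 1

For $|g|\le1$, multiplication by $g$ is an operator $T_g$ of norm at most one on $L^2$. Hence
$$\int g\,(\nu*\gamma_1)=\mathrm{tr}(T_gM_\nu)\le\|M_\nu\|_*.$$
Taking the supremum over $g$ gives the first claim.

The operator $M_P-M_Q$ has trace zero and at most $k$ negative eigenvalues. Its nuclear norm is twice the sum of their absolute values, which is at most $2\sqrt k\,\|M_P-M_Q\|_F$. ∎

### B.2 Proof of Theorem 2

Write $\beta=\|\nu*\gamma_3\|_1$. Since $\mathrm{MMD}(\nu)\le1$, we may assume $2k\beta\le1$.

**Localization.** Let $\Omega_j$ be the Voronoi cells of the atoms $\mu_j$ of $\nu$. Put $\pi_j=1_{\Omega_j}*\gamma_6$ and $\nu_j=\pi_j\nu$, so that $\nu=\sum_j\nu_j$.

The cell $\Omega_j$ lies in a half-space at distance $|\mu_i-\mu_j|/2$ from $\mu_i$. Hence $\pi_j(\mu_i)\le e^{-|\mu_i-\mu_j|^2/48}$. Applying (2) with $q=2$, $v=3$ and $g_1=1_{\Omega_j}$ gives $\|\nu_j*\gamma_6\|_1\le\beta$.

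Fix $j$, and let $\sigma$ be the image of $\nu_j$ under $x\mapsto(x-\mu_j)/\sqrt6$. Then
$$\|\sigma*\gamma_1\|_1\le\beta,\qquad\int e^{|x|^2/8}\,d|\sigma|\le1.\tag{3}$$

**Moments.** Let $m_n=\int x^{\otimes n}d\sigma$. For a symmetric tensor $T$ of Frobenius norm one, put $p(x)=\langle T,x^{\otimes n}\rangle$ and $H(y)=\mathbb E\,p(y+iZ)$, where $Z\sim N(0,I)$. The polynomial $H$ is real and $H*\gamma_1=p$. Parseval's identity for the Hermite expansion gives
$$\mathbb E\,H(x+Z)^2=\sum_{l=0}^n\frac{\|D^lp(x)\|_F^2}{l!}\le n!\sum_{l=0}^n\binom nl\frac{|x|^{2l}}{l!}\le9^nn!\,e^{|x|^2/8}.$$
Here we used $\|D^lp(x)\|_F\le\frac{n!}{(n-l)!}|x|^{n-l}$ and $|x|^{2l}/l!\le8^le^{|x|^2/8}$. By Cauchy–Schwarz and (3),
$$\Big(\int p\,d\sigma\Big)^2=\Big(\int H\,(\sigma*\gamma_1)\Big)^2\le\beta\int H^2\,(|\sigma|*\gamma_1)\le9^nn!\,\beta .$$
Thus $\|m_n\|_F\le3^n\sqrt{n!\,\beta}$.

**Traces.** Let $m_{a,b}=\int|x|^{2a}x^{\otimes b}d\sigma$. Let $E_a$ be the orthogonal projection onto the span of the tensors $x^{\otimes a}$, with $x$ in the support of $\sigma$. Its rank is at most $k$, so $\|E_a\|_F\le\sqrt k$. On the support we have $|x|^{2a}=\langle E_a,x^{\otimes2a}\rangle$. Therefore
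$$\|m_{a,b}\|_F\le\sqrt k\,\|m_{2a+b}\|_F .$$
Expanding $(|x|^2-2\langle x,y\rangle+|y|^2)^n$ now gives
$$\Big|\iint|x-y|^{2n}d\sigma\,d\sigma\Big|\le\sum_{a+b+c=n}\frac{n!\,2^b}{a!\,b!\,c!}\,\|m_{a,b}\|_F\|m_{c,b}\|_F\le k\beta\,36^n\sqrt{(2n)!}\le k\beta\,72^nn!.\tag{4}$$

**Analytic continuation.** Consider the entire function
$$F(z)=\iint e^{-z|x-y|^2}d\sigma(x)\,d\sigma(y).$$
It satisfies $F(3/2)=\mathrm{MMD}(\nu_j)^2$. By (3), $|F|\le1$ on $\mathrm{Re}\,z\ge-1/16$. By (4), $|F|\le2k\beta$ on $|z|\le1/144$.

The map $z=w/(8(1-w))$ sends the unit disc onto $\mathrm{Re}\,z>-1/16$. It sends $|w|\le1/19$ into $|z|\le1/144$, and $w=12/13$ to $z=3/2$. Since $\ln(13/12)/\ln19>1/40$, Hadamard's three-circles theorem gives $F(3/2)\le(2k\beta)^{1/40}$. Taking square roots and summing over $j$ completes the proof. ∎

### B.3 Proof of Corollary 1

Every signed measure on the given points satisfies
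$$\mathrm{MMD}(\nu)\le\eta\|\nu\|+B\|\nu*\gamma_3\|_1.$$
Indeed, by homogeneity we may take $\|\nu\|=1$. If $\|\nu*\gamma_3\|_1\le1/B$, Theorem 2 bounds the MMD by $\eta$. Otherwise the right side exceeds one.

Consequently, the functional
$$(\eta\nu,\ B\,\nu*\gamma_3)\mapsto\int\langle e,\phi\rangle\,d\nu$$
has norm at most one on a subspace of $\ell_1^k\oplus_1L^1$. By Hahn–Banach it is represented by a pair $(\xi,h)\in\ell_\infty^k\times L^\infty$ with both norms at most one. Evaluating at $\nu=\delta_{\mu_i}$ proves the claim with $g=Bh$. ∎

### B.4 Proof of Theorem 3

Let $\delta\in(0,1]$ be any upper bound on $\mathrm{TV}(P,Q)$. Set $\eta=k\delta^{1/648}$, so that $B=2k\delta^{-80/648}$ in Corollary 1.

Let $\varphi$ be a feature map of $K'$ in dimension one. Write $\phi_l(x)=\varphi(x_1)\otimes\dots\otimes\varphi(x_l)$, and take $\phi=\phi_d$. Let $V_l$ be the span of the values of $\phi_l$ at the atoms of $Q$, with orthonormal basis $(e_{l,a})_a$.

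Apply Corollary 1 in $\mathbb R^l$ to each $e_{l,a}$. This gives functions $u_{l,a}=g_{l,a}*\gamma_3$ of the first $l$ coordinates, with $|g_{l,a}|\le B$. Define
$$\Psi_l=\sum_au_{l,a}e_{l,a},\qquad\Psi_0=1,\qquad r_l(x)=\Psi_{l-1}(x)\otimes\varphi(x_l)-\Psi_l(x).$$
At each atom of $Q$ we have $\|\Psi_l-\phi_l\|\le\sqrt k\,\eta$. Hence
$$\int\|r_l\|^2dQ\le4k\eta^2.\tag{5}$$

To transfer (5) to $P$, expand the square:
$$\|r_l\|^2=\sum_au_{l-1,a}^2+\sum_bu_{l,b}^2-2\sum_{a,b}u_{l-1,a}\,u_{l,b}\,\langle v_{ab},\varphi(x_l)\rangle.\tag{6}$$
Here $v_{ab}$ is defined by $\langle v_{ab},\cdot\rangle=\langle e_{l,b},e_{l-1,a}\otimes\cdot\rangle$, so $\|v_{ab}\|\le1$.

Let $u,u'$ be any two of the functions $u_{l,a}$. By (2) with $q=3$, $v=1$ and $g_3=1$,
$$\Big|\int uu'\,d(P-Q)\Big|\le2B^2\delta.$$
Next take $g_3(y)=e^{3\omega^2/2}e^{i\omega y_l}$, for which $g_3*\gamma_3=e^{i\omega x_l}$. Together with $|u|,|u'|\le B$, this gives
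$$\Big|\int uu'e^{i\omega x_l}\,d(P-Q)\Big|\le2B^2\min\{1,\delta e^{3\omega^2/2}\}\le2B^2\delta^{1/4}e^{3\omega^2/8}.$$
For $\omega\sim N(0,1/2)$ we have $\mathbb E\,e^{i\omega s}=e^{-s^2/4}$ and $\mathbb E\,e^{3\omega^2/4}=2$. Squaring the last bound and averaging over $\omega$ yields
$$\Big\|\int uu'\varphi(x_l)\,d(P-Q)\Big\|\le\sqrt8\,B^2\delta^{1/4}.$$
Inserting these estimates into (6) and using (5), we obtain
$$\int\|r_l\|^2dP\le4k\eta^2+10k^2B^2\delta^{1/4}\le44k^4\delta^{1/324}.$$

Finally,
$$\phi_l-\Psi_l=(\phi_{l-1}-\Psi_{l-1})\otimes\varphi(x_l)+r_l.$$
Since $\|\varphi\|=1$, it follows that $\|\phi-\Psi_d\|\le\sum_l\|r_l\|$. The function $\Psi_d$ takes values in $V_d$, which has dimension at most $k$. Equation (1) and Cauchy–Schwarz give the theorem. ∎

### B.5 Proof of Theorem 4

The vectors $z_a$ lie in a space of dimension at most $k$, so the vector $v$ in step 1 exists. Since $\rho_a\ge0$, one of $\pm v$ meets both sign conditions. Each iteration removes an atom, so the procedure takes polynomial time by Section A.2.

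Write $\tau=\tau_k(P)$, and let $R$ be the final measure before normalization. The iterations preserve $\sum w_az_a$ and never increase $\sum w_a\rho_a$. Initially the latter is at most $(\sum w_a\rho_a^2)^{1/2}=\sqrt\tau$. Hence
$$\|M_P-M_R\|_F=\mathrm{MMD}(P-R)\le2\sqrt\tau.$$

The nonzero eigenvalues of $M_P$ are those of $G=[\sqrt{w_aw_b}K(y_a,y_b)]$, formed with the original weights. Let $\omega\sim N(0,I/4)$ and $D_\omega=\mathrm{diag}(e^{i\langle\omega,y_a\rangle})$. Then $G'=\mathbb E\,D_\omega GD_\omega^*$.

The sum of the $k$ largest eigenvalues is convex and unitarily invariant, so it is at least as large for $G$ as for $G'$. Both matrices have trace one. Thus some operator $A$ of rank at most $k$ satisfies $\|M_P-A\|_*\le\tau$.

Since $A-M_R$ has rank at most $2k$ and $\tau\le1$,
$$\|M_P-M_R\|_*\le\tau+\sqrt{2k}\,(\tau+2\sqrt\tau)\le6\sqrt{k\tau}.$$
Taking traces gives $|1-\|R\||\le6\sqrt{k\tau}$, so normalizing $R$ at most doubles the bound. If $R=0$, then $12\sqrt{k\tau}\ge2$ and any point mass can be returned. Theorem 1 gives the bound on TV. ∎

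### B.6 Proof of Theorem 5

#### B.6.1 Low Dimension

Let $\delta$ be as in Corollary 2, and let $\kappa$ be a sufficiently small constant multiple of $\delta^2/k$. By Theorem 1, it suffices to find $P$ with $\mathrm{MMD}(P-Q)^2=O(\kappa)$.

**Estimation.** Put $\bar\phi=\int\phi\,dQ$ and $u(s)=\langle\bar\phi,\phi(s)\rangle$. From samples $Y_1,\dots,Y_n$ form
$$\hat u(s)=\frac{2^{d/2}}n\sum_{i=1}^ne^{-|s-Y_i|^2/2}.$$
A Gaussian integral shows that $\mathbb E\,\hat u=u$. The kernel $e^{-|s-y|^2/2}$ has unit feature vectors, so $\mathbb E\sup_s|\hat u-u|^2\le2^d/n$. For $n=\lceil10\cdot2^d/\kappa^2\rceil$, we have $\sup|\hat u-u|\le\kappa$ with probability at least $0.9$.

**Sequential selection.** We use kernel herding [2], starting from an arbitrary $s_1$. Choose $s_{m+1}$ to maximize
$$h_m(s)=\hat u(s)-\frac1m\sum_{i\le m}K'(s,s_i)$$
up to an error $O(\kappa)$. Let $e_m=\sum_{i\le m}(\bar\phi-\phi(s_i))$. Then
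$$\langle e_m,\bar\phi\rangle\le\sup_s\langle e_m,\phi(s)\rangle\le\langle e_m,\phi(s_{m+1})\rangle+O(m\kappa).$$
It follows that $\|e_{m+1}\|^2\le\|e_m\|^2+O(m\kappa)+2$. After $m=\lceil1/\kappa\rceil$ steps, the uniform measure on the chosen points has squared MMD $\|e_m\|^2/m^2=O(\kappa)$ from $Q$.

**Maximization.** The function $h_m$ is a combination of $n+m$ Gaussian bumps, with absolute coefficients summing to $S=2^{d/2}+1$. Let $\rho=2\sqrt{\ln(S/\kappa)}$. Outside the union of the balls of radius $\rho$ around the centers, and on its boundary, $|h_m|\le\kappa$. It therefore suffices to maximize over each ball.

On a given ball, discard the bumps centered farther than $2\rho$ from its center. In the others, replace the exponential by its Taylor polynomial of degree $O(\rho^2)$. This approximates $h_m$ within $2\kappa$ by a polynomial of degree $O(d+L)$.

Use result 2 of Section A.3 to bisect first on the value of this polynomial and then on the coordinates. This finds a box of diameter $\kappa/S$ that contains a $\kappa$-approximate maximizer of the polynomial. Since $h_m$ is $S$-Lipschitz, the center of the box is within $O(\kappa)$ of optimal for that ball. The total cost is $\mathrm{poly}(k/\varepsilon)(dL)^{O(d)}$. ∎

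#### B.6.2 General Dimension

If $d>k$, we first reduce the dimension by principal components, as in [21]. Write $n$ samples as the rows of $Y=X+Z$, where $X$ holds their means, and condition on $X$.

Let $J$ project onto a $k$-dimensional subspace of $\mathbb R^n$ containing the columns of $X$. Put $A=X+JZ$ and $W=Z^T(I-J)Z$. Then $A$ has rank at most $k$ and $Y^TY=A^TA+W$. Moreover,
$$\mathbb E\|W-(n-k)I\|_F^2\le2nd^2,\qquad\mathbb E\|JZ\|_F^2=kd.$$
With probability at least $0.98$, we thus have $\|W-(n-k)I\|\le s:=15d\sqrt n$ and $\|JZ\|_F^2\le100kd$.

Let $U$ be spanned by the top $k$ eigenvectors of $Y^TY$. The next eigenvalue is at most $n-k+s$, so $|Av|^2\le2s$ for every unit $v\perp U$. The squared distances of the rows of $X$ from $U$ therefore sum to at most
$$4ks+200kd=O(kd\sqrt n).$$

Take $n=\mathrm{poly}(dk/\varepsilon)$ large enough. With probability at least $0.99$, every atom of weight at least $\varepsilon/(4k)$ occurs in at least $n\varepsilon/(8k)$ rows. Each such atom is then within $\varepsilon/4$ of $U$. The other atoms have total weight at most $\varepsilon/4$. Hence the projection $Q_U$ of $Q$ onto $U$ satisfies $\mathrm{TV}(Q,Q_U)\le\varepsilon/2$.

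Fresh samples projected onto $U$ come from the mixture of $Q_U$ within $U$. We may thus assume $d\le k$, at the price of halving $\varepsilon$. Corollary 2 then requires accuracy $\delta=(\varepsilon/k)^{O(1)}$. Result 1 of Section A.3 provides it in time $(k/\varepsilon)^{O(\log^2k)}$. The overall success probability exceeds $1/2$. ∎

### B.7 Proof of Theorem 6

Take a graph with $N$ vertices and edges in total, where $N$ is large. Fix an integer $t\ge2$ and put $m=t+1$.

#### B.7.1 Encoding the Colorings

All variables take values in $\mathbb F_3$. Each vertex $v$ has variables $c_{v,1},\dots,c_{v,m}$, and its color is $\chi(v)=\sum_jc_{v,j}$. Each edge $uv$ has its own variables
$$s_i\ \ (1\le i\le m),\qquad a_{i,j}\ \ (1\le i<m,\ 1\le j\le m),\qquad b_{i,j}\ \ (1\le i\le m,\ 1\le j<m).$$
Set $a_{0,j}=c_{u,j}-c_{v,j}$, $(a_{m,1},\dots,a_{m,m})=(1,0,\dots,0)$ and $b_{i,0}=b_{i,m}=0$. For each edge impose
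$$a_{i,j}-s_i\,a_{i-1,j}=b_{i,j}-b_{i,j-1},\qquad1\le i,j\le m.\tag{7}$$
The number $d$ of variables satisfies $N\le d\le2Nm^2$. There are at most $d$ equations, each in at most six variables.

Let $A_i=\sum_ja_{i,j}$. Row $i$ of (7) can be solved for $b_{i,\cdot}$ exactly when $A_i=s_iA_{i-1}$, and that solution is unique. In particular, every solution of the system satisfies
$$s_1\cdots s_m\,(\chi(u)-\chi(v))=1,$$
so $\chi$ is a valid 3-coloring. Conversely, given vertex variables that define a valid coloring, each edge has exactly $2^{m-1}3^{(m-1)^2}$ completions.

#### B.7.2 Computing the Moments

For a valid coloring $\chi$, let $\xi$ be uniform among the solutions with that coloring. We claim that the law of any set $T$ of at most $t$ variables does not depend on $\chi$.

Choose $j_0$ such that $T$ contains no variable $c_{\cdot,j_0}$ or $a_{\cdot,j_0}$. Choose $i_0$ such that $T$ contains no variable $s_{i_0}$ or $b_{i_0,\cdot}$. Both exist because $m>t$.

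Given another valid coloring $\chi'$, add $\chi'(v)-\chi(v)$ to each $c_{v,j_0}$. On each edge, put $y=\chi(u)-\chi(v)$ and $y'=\chi'(u)-\chi'(v)$, and make three changes:

1. Add $s_1\cdots s_i(y'-y)$ to $a_{i,j_0}$ for $1\le i<i_0$.
2. Multiply $s_{i_0}$ by $y/y'$.
3. Recompute $b_{i_0,\cdot}$ from (7).

The first change preserves the equations in rows $i<i_0$. The second restores $A_{i_0}=s_{i_0}A_{i_0-1}$, which makes the third possible. Later rows are unaffected. Exchanging $\chi$ and $\chi'$ inverts the map. It is thus a bijection between the two solution sets that fixes the variables in $T$, which proves the claim.

Now consider the subgraph formed by the vertices and edges that own a variable in $T$, together with the endpoints of these edges. Since the number of completions is constant, $\xi$ restricts to a uniform solution for this subgraph with the restricted coloring. By the claim applied to the subgraph, the law of $\xi_T$ equals its law under a uniform choice among *all* solutions for the subgraph. These can be enumerated in time $2^{O(t^3)}$. If there are none, we reject the graph.

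Identify $\mathbb F_3$ with $\{-1,0,1\}\subset\mathbb R$. We have shown that each moment $m_\alpha=\mathbb E\,\xi^\alpha$ with $|\alpha|\le t$ can be computed without knowing a coloring.

#### B.7.3 Simulating the Samples

Set
$$k=(d+1)^t,\qquad r=1/k,\qquad\varepsilon=r^{26}.$$
Suppose the graph is 3-colorable. By Carathéodory's theorem, some distribution on at most $\binom{d+t}{t}\le k$ solutions has the moments $m_\alpha$ for $|\alpha|\le t$. Let $Q$ be its image under multiplication by $r$. Since $d\le\sqrt k$, the atoms of $Q$ lie in the unit ball.

Expand $\Lambda=(Q*\gamma_1)/\gamma_1$ in the probabilists' Hermite polynomials $H_\alpha$. Its part of degree at most $t$ is the known polynomial
$$R=\sum_{|\alpha|\le t}\frac{r^{|\alpha|}m_\alpha}{\alpha!}H_\alpha .$$
All moments of a distribution on $\{-1,0,1\}^d$ are bounded by one, so
$$\|\Lambda-R\|_{L^2(\gamma_1)}^2\le\sum_{n>t}\frac{(r^2d)^n}{n!}\le r^t.$$

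Let $\bar R$ be $R$ clipped to $[0,2]$. Then $|\bar R-\Lambda|\le|R-\Lambda|+(\Lambda-2)_+$. Because $\Lambda(y)\le e^{r\|y\|_1}$, the event $\Lambda>2$ requires a coordinate of absolute value greater than $\sqrt k\ln2$. Under $Q*\gamma_1$ this has probability $de^{-\Omega(k)}$, which is at most $r^{t/2}$ since $t\le\log_2k$. Hence
$$\|\bar R\gamma_1-Q*\gamma_1\|_1\le2r^{t/2}.$$

Draw $y\sim\gamma_1$ and accept it with probability $\bar R(y)/2$. This succeeds with probability close to $1/2$, and an accepted sample has a law within total variation distance $2r^{t/2}$ of $Q*\gamma_1$. A learner that uses at most $k^{t/2}/20$ samples therefore succeeds on simulated samples with probability at least $0.4$. Generating the bits it reads in finite precision loses a further $0.01$, at polynomial overhead.

#### B.7.4 Extracting a Coloring

For each equation in (7), let $q$ be the real polynomial that interpolates the indicator of its violation on $\{-1,0,1\}^d$. It involves at most six variables and has degree at most two in each. Put
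$$p(x)=\sum_{l=1}^d(x_l^3-x_l)^2+\sum_qq(x)^2.$$
This polynomial is nonnegative, has degree at most $24$, and vanishes on the solutions. Up to renaming variables, only finitely many polynomials $q$ can occur. By continuity, there is an absolute $c_0>0$ such that whenever $p(x)<c_0$, rounding $x$ to $\{-1,0,1\}^d$ gives a solution.

Define
$$F(x)=p\Big(\frac{\sin x_1}{\sin r},\dots,\frac{\sin x_d}{\sin r}\Big).$$
It vanishes on the atoms of $Q$. It is a trigonometric polynomial with frequencies $|\omega|\le24$, and its absolute coefficients sum to $O(dr^{-24})$.

If the learner returns $P$ with $\mathrm{TV}(P,Q)\le\varepsilon$, then
$$\Big|\int e^{i\langle\omega,x\rangle}d(P-Q)\Big|\le2\varepsilon\,e^{|\omega|^2/2}.$$
It follows that $\int F\,dP=O(dr^{-24}\varepsilon)=O(dr^2)<c_0$ for large $N$. Some atom of $P$ therefore yields a valid coloring.

We test every atom and accept only if a valid coloring is found. Runs that exceed a constant multiple of the expected time for colorable graphs are stopped and rejected. This decides 3-colorability with one-sided error, in time polynomial in $k$, $2^{t^3}$ and the running time of the learner.

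#### B.7.5 Choosing the Parameters

Note that $kd/\varepsilon\le k^{28}$.

For (a) and (c), suppose the learner uses at most $(kd/\varepsilon)^a$ samples with $a\ge1$, and take $t=\lceil60a\rceil$. Then $k^{28a}\le k^{t/2}/20$ for large $N$, and $kd/\varepsilon=N^{O(a)}$. Polynomial running time would place 3-colorability in RP. Running time $\exp((kd/\varepsilon)^b)$, with $b$ a sufficiently small multiple of $1/a$, would decide it in time $2^{o(N)}$.

For (b), take $t=\lceil N^{1/4}\rceil$. Then $\log k=\Theta(t\log N)$, so $\log k/\log\log k=\Theta(t)$. The learner would use time and samples $k^{o(t)}$, which is below $k^{t/2}/20$. The whole reduction would run in time $2^{O(N^{3/4})}$, contradicting result 3 of Section A.3. ∎
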